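# Superfluous Dependencies and Label Collapse for One-Sided Labeling Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The label models of data programming treat the two classes symmetrically, whereas a keyword labeling function (LF) can vote for only one class. We ask which solutions likelihood training has under this mismatch, and how dependency factors change them. For $m$ one-sided LFs in conditionally independent blocks, every local maximum of the ridge-penalized likelihood either recovers nearly all labels, up to a class swap, or puts nearly all points in one class. A maximum of the first kind exists exactly when the same model, fitted to the correspondingly oriented true labels, is accurate and has mean posterior variance of order at most $1/m$. We deduce a sharp threshold on the number of superfluous fixing, reinforcing, bolstering or negated dependencies. As few as $O(\log m)$ of them can drive the ROC-AUC of every local maximum to $1/2$, even with unlimited data.

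## 1 Introduction

Data programming replaces hand annotation by noisy heuristics, whose votes are combined by a label model fitted without ground truth (Ratner et al., 2016). Users can add factors that describe dependencies between the heuristics. Rühling Cachay, Boecking and Dubrawski (2021) found that plausible factors of this kind can cost up to 8 ROC-AUC points downstream, and they left a theoretical explanation open. They suggest that the LFs are nearly independent and that larger models need more data.

We start from a different feature of their setting. Each of their factors is unchanged when the votes and the label are all negated, so the model gives a vote vector $\lambda$ and its negation the same probability. Each of their LFs, however, is *one-sided*: it casts a fixed vote when a keyword appears and abstains otherwise. If $\lambda\neq0$ can occur, then $-\lambda$ cannot. What does likelihood training find on such data, and what do the dependency factors do to it?

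**Contributions** We show that the model must be very confident at every local maximum, whatever the data distribution (Proposition 1). We then classify the local maxima and characterize, up to constants, when a useful one exists (Theorem 1). Finally, for conditionally independent keywords, we find the number of superfluous dependencies at which the useful maximum disappears, including its leading constant (Theorem 2). Four of the five dependency types cause this collapse. Priority dependencies, on any $o(m)$ disjoint pairs, do not.

## 2 Related Work

**Data programming** The guarantees of Ratner et al. (2016) assume that the data follow the label model, as does the analysis of EM for crowdsourcing by Zhang et al. (2016). One-sided LFs are known to need care, and Ratner et al. (2019) treat them separately under the name *unipolar* sources. The closest work is that of Chatterjee et al. (2020). For a related model they report unstable training and describe an example in which the likelihood prefers a single class. The observation that collapse can happen is theirs. We know of no earlier classification of the local maxima, or threshold for the survival of a useful one.

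**Model misspecification** Rühling Cachay et al. (2021) bound the damage from above in terms of the learned weights, which leaves open what weights are learned. Chen et al. (2021) quantify the bias that omitted dependencies cause in moment estimators. Balasubramanian et al. (2026) prove that omitting true dependencies can cost a constant excess risk. Our lower bound concerns the opposite error, including dependencies that are absent, and it covers every local maximum. That unlabeled data can harm a misspecified classifier is well known (Cozman et al., 2003).

**Techniques** We use the Hessian identity of Louis (1982), a contraction argument for EM in the style of Balakrishnan et al. (2017), and Cramér's exponential tilting combined with the Berry–Esseen theorem (see Petrov, 1975).

## 3 Problem setup

Let $y\in\{-1,1\}$. LF $j$ has a fixed polarity $s_j\in\{-1,1\}$ and outputs $\lambda_j=s_j\xi_j$, where $\xi_j\in\{0,1\}$. The number of votes on a point is $N=\sum_{j=1}^m\lambda_j^2$. The label model is

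$$p_\mu(\lambda,y)=Z_\mu^{-1}\exp\big(\mu^T\phi(\lambda,y)\big),\qquad \lambda\in\{-1,0,1\}^m.$$

The vector $\phi$ contains the accuracy factors $\lambda_jy$, the propensity factors $\lambda_j^2$, and any dependency factors that are bounded by 1 in absolute value and satisfy $\phi(-\lambda,-y)=\phi(\lambda,y)$. All five types in Appendix B qualify. The LFs are partitioned into *blocks* so that each factor involves only one block.

Expectations $\mathbb E$ are over the data, and $\mathbb E_\mu$ over the model. Training maximizes

$$\mathcal L(\mu)=\mathbb E\log p_\mu(\lambda)-\tfrac\rho2\|\mu\|_2^2 .$$

A *stable point* satisfies $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\preceq0$. Every local maximum is stable. For $\rho>0$, the *supervised fit* $\mu^\circ$ is the unique maximizer of $\mathbb E\log p_\mu(\lambda,y)-\frac\rho2\|\mu\|_2^2$. The *error* and the *uncertainty* of the probabilistic labels are

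$$\operatorname{err}(\mu)=\mathbb E\,p_\mu(-y\mid\lambda),\qquad U(\mu)=\mathbb E\operatorname{Var}_\mu(y\mid\lambda).$$

For Theorem 1 we fix $\rho,\eta>0$ and an integer $r$, and assume:

1. Each block carries at most $r$ factors, and hence at most $r$ LFs.
2. In the data, the blocks are independent given $y$. Dependence inside a block is arbitrary.
3. Each class has probability at least $\eta$, and $\mathbb EN\ge\eta m$. The probabilities of any vote pattern of a block under the two classes are within a factor $1/\eta$ of each other.

Nested keywords such as "worth" and "not worth" may share a block. The modeled dependencies may be true or false.

## 4 Theoretical analysis

**Bound on the uncertainty at a stable point** The first bound needs none of assumptions 1–3. In particular, it holds for the empirical distribution of any dataset. All proofs are in Appendix A.

> **Proposition 1.** Let $\rho\ge0$, and suppose no block has more than $k$ LFs. Every stable point satisfies
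> $$\mathbb E\big[N^2\operatorname{Var}_\mu(y\mid\lambda)\big]\le k\,\mathbb E_\mu N+\rho m .$$
> If $\rho=0$, the right side equals $k\,\mathbb EN$.

**Classification of the stable points**

> **Theorem 1.** Under assumptions 1–3 there are $c,C,m_0>0$, depending only on $\rho,\eta,r$, such that the following hold for $m\ge m_0$.
>
> (a) Every stable point $\mu$ satisfies $\mathbb E\,p_\mu(-g\mid\lambda)\le C/\sqrt m$ for exactly one $g\in\{y,-y,+1,-1\}$. We call $g$ its *type*.
>
> (b) If a stable point $\mu$ of type $y$ exists, then $U(\mu^\circ)\le C/m$, and $\operatorname{err}(\mu^\circ)$ is within a factor $C$ of $\operatorname{err}(\mu)$.
>
> (c) If $U(\mu^\circ)\le c/m$ and $\operatorname{err}(\mu^\circ)\le c$, then a strict local maximum of type $y$ exists. EM converges to it from any initial probabilistic labels whose error is at most $\operatorname{err}(\mu^\circ)$.

Applying (b) and (c) to the data $(\lambda,-y)$ gives the criterion for type $-y$. We call points of type $\pm1$ *collapsed*. At such a point, for any loss with values in $[0,1]$, the noise-aware risk of every downstream model is within $C/\sqrt m$ of its risk against a constant label.

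**Interpretation** The model can explain one-sided votes by declaring all positive LFs right and all negative LFs wrong. A small step in that direction shifts the log-odds of a point in proportion to $N$. The resulting gain is of order $N^2$ on points whose label is uncertain, while the cost is of order $m$. A useful solution therefore survives only if about a $1/m$ fraction of the points, or fewer, are uncertain.

The theorem also describes gradient ascent. The function $\mathcal L$ is analytic, with bounded Hessian and compact superlevel sets. For such a function, gradient ascent with a sufficiently small fixed step converges to a critical point (Absil et al., 2005), and from almost every start the limit is stable (Lee et al., 2019).

## 5 Collapse due to structure over-specification

### 5.1 Independent keywords

Fix $\rho>0$ and $\pi\in(0,1/8]$. Let $y$ be uniform, and give each polarity to half of the LFs. Given $y$, the LFs fire independently with

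$$P(\xi_j=1\mid y)=\pi(1+\tau s_jy).$$

Each LF has coverage $\pi$ and accuracy $(1+\tau)/2$. The true log-odds are a positive multiple of $\sum_j\lambda_j$, so majority vote is Bayes optimal.

We add $d$ dependencies of one type on disjoint pairs $(j,k)$, half of them with $s_j=1$. As the names suggest, reinforcing and bolstering factors join LFs of equal polarity, and the other types join LFs of opposite polarity.

The threshold involves three quantities that do not depend on $m$:

- $\beta=\pi/(q+\rho)$, where $q\in(\pi,2/3)$ is the unique solution of $\pi-q=\rho\log\frac{q}{2(1-q)}$.
- $G(\xi_j,\xi_k)$ is half the posterior log-odds of the supervised fit for a single pair with $s_j=1$ and $\tau=0$. We view it as a random variable, with independent Bernoulli$(\pi)$ arguments.
- $v=\operatorname{Var}G$.

### 5.2 The critical number of dependencies

We let $m\to\infty$ in one of two regimes.

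**Logarithmic signal** Let $m\tau^2=\alpha\log m$, and define

$$I(\delta)=\max_{0\le t\le2}\Big\{\alpha\beta\pi t-\tfrac12\alpha\beta^2\pi(1-\pi)t^2-\tfrac\delta2\log\big(\mathbb Ee^{tG}\,\mathbb Ee^{-tG}\big)\Big\}.$$

Take the constant $\alpha$ large enough that $I(0)>1$. If $v>0$, then $I(\delta^*)=1$ has a unique solution, and we put $d^*=\delta^*\log m$.

**Polynomial signal** Let $\tau=m^{-\nu}$ with $1/3<\nu<1/2$. If $v>0$, put

$$d^*=\frac{(\beta\pi m\tau^2)^2}{4v\log(1/\tau)} .$$

> **Theorem 2.** For fixing, reinforcing, bolstering and negated dependencies, $v>0$. In either regime, let $d/d^*\to x\in[0,\infty)$.
>
> (a) For every $x$, $\operatorname{err}(\mu^\circ)\to0$.
>
> (b) If $x<1$, then for large $m$, EM started from majority vote converges to a strict local maximum, and its error tends to $0$.
>
> (c) If $x>1$, then for large $m$ every stable point is collapsed. The ROC-AUC of its probabilistic labels tends to $1/2$, uniformly over stable points.
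>
> For priority dependencies, the conclusion of (b) holds whenever $d=o(m)$. In all these cases, including $d=0$, every global maximum is collapsed for large $m$.

Informally, the independent model expects two weak LFs that fire together to be both right about a quarter of the time. One-sided LFs of equal polarity are both right about half of the time. A bolstering factor closes this gap by taking a weight of constant size, whereas the useful weights have size $\tau$. Each such factor therefore adds noise to the log-odds. By (a), this noise alone does little harm. Once it lifts the uncertainty above order $1/m$, however, the useful maximum ceases to exist.

## 6 Discussion and Future Work

**Discussion** Over-specification can be harmful with unlimited data and exactly independent LFs. In Theorem 2 the independent model succeeds only because training stays at a local maximum that is not global. Superfluous dependencies remove that maximum, and restarts cannot bring it back. The results also show a weakness of judging a structure with ground-truth labels: a structure can be almost perfect when fitted with labels and useless when fitted without them.

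**Future work** Theorems 1 and 2 concern population training run to convergence, with a fixed ridge penalty, bounded blocks and large $m$. They establish a mechanism. They do not show that it accounts for the smaller losses measured on IMDB and Bias in Bios, and we ran no experiments. Tracking the two sides of Proposition 1 during training would be a natural test. Large connected dependency graphs remain open.

## A Proofs of the theoretical analysis

### A.1 Setup and the EM map

The positive constants $c,C$ may change from line to line and depend only on $\rho,\eta,r$. The symbol $\asymp$ means equality up to such constants. We take $m$ large where needed.

Write $\phi(\lambda,y)=\bar\phi(\lambda)+y\psi(\lambda)$. The *score* $h_\mu=\mu^T\psi=\sum_bh_b$ is a sum over blocks. With $\sigma$ the sigmoid,

$$p_\mu(y\mid\lambda)=\sigma(2yh_\mu),\qquad \operatorname{Var}_\mu(y\mid\lambda)=\operatorname{sech}^2h_\mu,\qquad \mathbb E|\tanh h_\mu-y|=2\operatorname{err}(\mu).$$

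Differentiating $\mathcal L=\mu^T\mathbb E\bar\phi+\mathbb E\log(2\cosh h_\mu)-\log Z_\mu-\frac\rho2\|\mu\|_2^2$ twice gives

$$\nabla^2\mathcal L=\mathbb E[\operatorname{sech}^2(h_\mu)\psi\psi^T]-\operatorname{Cov}_\mu(\phi)-\rho\,\mathrm{Id}. \tag{1}$$

For a soft labeling $T=T(\lambda,y)\in[-1,1]$, let $F(T)$ be the maximizer, and $Q(T)$ the maximum, of

$$\mu\mapsto\mu^T\mathbb E[\bar\phi+T\psi]-\log Z_\mu-\tfrac\rho2\|\mu\|_2^2. \tag{2}$$

Then $\mu^\circ=F(y)$. The EM map is $\mu\mapsto F(\tanh h_\mu)$, and its fixed points are the critical points of $\mathcal L$. Every factor is a function of $y\lambda$. Hence the blocks of $y\lambda$ are independent under $p_\mu$, and (2) splits over blocks.

**Lemma 1.** We have $\|F(T)\|_\infty\le2/\rho$, and for every block $b$,

$$\|F(T)_b-F(T')_b\|_2\le\rho^{-1}\|\mathbb E[(T-T')\psi_b]\|_2\le\rho^{-1}\sqrt r\;\mathbb E|T-T'|.$$

In particular, the block scores differ by at most $(r/\rho)\,\mathbb E|T-T'|$.

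*Proof.* The maximizer solves $\rho\mu=\mathbb E[\bar\phi+T\psi]-\mathbb E_\mu\phi$, and both terms on the right have entries in $[-1,1]$. Each block problem is $\rho$-strongly concave, so its maximizer is $\rho^{-1}$-Lipschitz in the linear term. ∎

### A.2 Proof of the bound on the uncertainty

Let $\bar s$ equal $s_j$ on the $j$th accuracy coordinate and $0$ on all other coordinates. On the data, $\bar s^T\psi=\sum_js_j\lambda_j=N$. Under the model, block independence and Cauchy–Schwarz give

$$\operatorname{Var}_\mu(\bar s^T\phi)\le\sum_b\mathbb E_\mu\Big(\sum_{j\in b}s_j\lambda_jy\Big)^2\le k\,\mathbb E_\mu N.$$

Proposition 1 now follows from (1) and $\bar s^T\nabla^2\mathcal L\,\bar s\le0$. If $\rho=0$, stationarity in the propensity weights gives $\mathbb E_\mu N=\mathbb EN$. ∎

### A.3 Comparing error and uncertainty

Put $K=4r/\rho+2$. Let $W$ be a finite sum of independent, finitely valued variables, each confined to an interval of length $K$. Let $M$ and $V$ be its mean and variance, write $M^+=\max\{M,0\}$, and define

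$$D=1+\sqrt V,\quad z=1+\min\{M^+/D,\,D\},\quad \ell=D/z,\quad \varepsilon=\mathbb E\sigma(-2W),\quad u=\mathbb E\operatorname{sech}^2W.$$

Note that $1/2\le\ell\le D$. Also $u\le4\varepsilon$, because $\operatorname{sech}^2w=4\sigma(2w)\sigma(-2w)$.

**Lemma 2.** There is a constant $C_1$ such that:

(i) $\varepsilon\le Ce^{-cz^2}$. If $M\le D$, then $\varepsilon\ge c$.

(ii) $\ell u\le C\varepsilon$. If $\ell\ge C_1$, then $\varepsilon\ge e^{-Cz^2}$.

(iii) If $M\ge0$, then $\varepsilon\le C\ell u$.

*Proof.* By Berry–Esseen, the distribution function of $W$ is within $K/\sqrt V$ of the normal one with the same mean and variance. So there is a constant $L\ge1$ with the following properties.

- (B1) Every unit interval has probability at most $C/D$.
- (B2) If $L\le w\le\sqrt V$, every interval of length $w$ inside $[M-3\sqrt V,M+3\sqrt V]$ has probability at least $cw/\sqrt V$.
- (B3) If $|a-M|\le D$, then $P(|W-a|\le4L)\ge c/D$.

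Here (B3) follows from (B2) when $\sqrt V\ge L$, and from Chebyshev's inequality otherwise.

For $\kappa\ge0$ put $\Phi_\kappa=\mathbb Ee^{-\kappa W}$, and let $P_\kappa$ have density $e^{-\kappa W}/\Phi_\kappa$. The summands remain independent with the same ranges, so (B1)–(B3) hold under $P_\kappa$ with its own mean $M_\kappa$ and variance $V_\kappa$. The density of each summand changes by a factor between $e^{-K\kappa}$ and $e^{K\kappa}$. Thus

$$\frac{dM_\kappa}{d\kappa}=-V_\kappa,\qquad e^{-K\kappa}V\le V_\kappa\le e^{K\kappa}V,\qquad \mathbb Ef(W)=\Phi_\kappa\,\mathbb E_\kappa[e^{\kappa W}f(W)]. \tag{3}$$

(i) The upper bound is trivial if $M\le0$. For $M>0$, Bernstein's inequality gives

$$\varepsilon\le P(W\le M/2)+e^{-M}\le2\exp\big(-c\min\{M^2/D^2,M\}\big),$$

and the minimum is at least $(z-1)^2$.

Now let $M\le D$. If $\sqrt V\ge L$, apply (B2) to $[M-3\sqrt V,M-2\sqrt V]\subset(-\infty,0]$. Otherwise $P(W\le4L)\ge3/4$ by Chebyshev. In both cases $\varepsilon\ge c$.

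(ii) Since $u\le4\varepsilon$, we may assume $\ell\ge C_1$ with $C_1$ large. If $M\le D$, both claims follow from $\varepsilon\ge c$ and from $u\le C/D$, a consequence of (B1).

If $M>D$, then $z\asymp M/D$ and $\ell\asymp V/M$. For large $C_1$, (3) gives a $\kappa\in(0,1)$ with $M_\kappa=0$, $\kappa\asymp1/\ell$ and $V_\kappa\asymp V$. As $e^{\kappa w}\operatorname{sech}^2w\le4e^{-|w|}$, (B1) gives $u\le C\Phi_\kappa/D$. Applying (B2) under $P_\kappa$ to $[-e^{-K/2}\ell/2,\,0]$ gives

$$\varepsilon\ge c\,\Phi_\kappa\ell/D=c\,\Phi_\kappa/z.$$

This proves the first claim. The second follows from Jensen's inequality, $\Phi_\kappa\ge e^{-\kappa M}\ge e^{-Cz^2}$.

(iii) If $0\le M\le D$, then $\ell\ge D/2$, and $u\ge c/D$ by (B3), which suffices.

Let $M>D$. For $w\ge-4L$ we have $\sigma(-2w)\le C\operatorname{sech}^2w$. So it is enough to bound $P(W<-4L)$, which we may assume positive. Then $M_\kappa=0$ for some $\kappa>0$. By (3), $M\le\kappa e^{K\kappa}V$, and hence

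$$1+1/\kappa\le C\max\{1,D^2/M\}\le C\ell.$$

Summing (B1) over unit intervals, and using (B3),

$$P(W<-4L)\le\frac{C\,\Phi_\kappa e^{-4L\kappa}}{(1-e^{-\kappa})(1+\sqrt{V_\kappa})},\qquad P(|W|\le4L)\ge\frac{c\,\Phi_\kappa e^{-4L\kappa}}{1+\sqrt{V_\kappa}}.$$

Therefore $P(W<-4L)\le C(1+1/\kappa)P(|W|\le4L)\le C\ell u$. ∎

Call a score $h=\sum_bh_b$ *bounded* if $|h_b|\le K/2$ for all $b$. Lemma 2 then applies to $W=yh$ given each class, and we mark the resulting quantities with subscripts $\pm$. Put $\ell(h)=\max\{\ell_+,\ell_-\}\le C\sqrt m$. By assumption 3,

$$\operatorname{err}(h)\asymp\varepsilon_++\varepsilon_-,\qquad U(h)\asymp u_++u_-,\qquad D_+\asymp D_-.$$

The last relation holds because each block variance changes by at most a factor $1/\eta$ between the classes.

**Lemma 3.** There is $c_0>0$ such that every bounded score $h$ with $\operatorname{err}(h)\le c_0$ satisfies

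$$\operatorname{err}(h)\le C\ell(h)U(h). \tag{4}$$

Moreover, let $A\ge1$, let $m$ be large in terms of $A$, and let $h'$ be a bounded score with $|h'_b-h_b|\le A\ell(h)/m$ for all $b$. Then $\operatorname{err}(h')$ is within a factor $C_A$ of $\operatorname{err}(h)$, and $U(h')\le C_AU(h)$.

*Proof.* For small $c_0$, Lemma 2(i) forces $M_\pm>0$, so (4) follows from Lemma 2(iii).

We next show that for *every* bounded score, and also after adding any constant to $yh$,

$$\ell\,U\le C\operatorname{err}. \tag{5}$$

Say $\ell=\ell_+$. Lemma 2(ii) gives $\ell_+u_+\le C\varepsilon_+$ and $\ell_+u_-\le C(\ell_+/\ell_-)\varepsilon_-$. This suffices unless $\ell_+/\ell_-\asymp z_-/z_+$ exceeds a large constant. In that case $\ell_+\ge C_1$, and Lemma 2(i) and (ii) give

$$(\ell_+/\ell_-)\varepsilon_-\le Cz_-e^{-cz_-^2}\le Ce^{-cz_-^2/2}\le C\varepsilon_+.$$

This proves (5).

Put $\Delta=A\ell(h)$, so that $\Delta\le CAD_\pm$. Let $\operatorname{err}_a,U_a,\ell_a$ be the quantities belonging to $yh+a$. For $|a|\le\Delta$, the numbers $z_\pm$ change by at most $CA$, so $\ell_a$ is within a factor $C_A$ of $\ell(h)$. Since $\frac d{da}\operatorname{err}_a=-U_a/2$, (5) gives

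$$\Big|\frac d{da}\log\operatorname{err}_a\Big|\le\frac{C_A}{\ell(h)}\qquad(|a|\le\Delta).$$

As $|h'-h|\le\Delta$, we have $\operatorname{err}_\Delta\le\operatorname{err}(h')\le\operatorname{err}_{-\Delta}$. Integrating the last display proves the claim about errors.

Passing from $h$ to $h'$ moves each class mean by at most $\Delta$. By block independence, it moves each standard deviation by at most $\Delta/\sqrt m\le D_\pm/2$. So $\ell(h')$ is within a factor $C_A$ of $\ell(h)$. By (5) and (4),

$$U(h')\le C\operatorname{err}(h')/\ell(h')\le C_A\operatorname{err}(h)/\ell(h)\le C_AU(h).\qquad∎$$

### A.4 Proof of the classification

**Part (a).** A stable point has a bounded score $h$, by Lemma 1. Assumption 3 gives $\mathbb E[N\mid y]\ge\eta^2m$, so $P(N<\eta^2m/2)\le e^{-cm}$ by Hoeffding's inequality. Proposition 1 then yields

$$U(\mu)\le C/m. \tag{6}$$

Choose $g(y)\in\{-1,1\}$ with $g(y)\,\mathbb E[h\mid y]\ge0$. Lemma 2(iii), applied to $g(y)h$ in each class, gives $\mathbb E\sigma(-2gh)\le C\sqrt m\cdot C/m$. There are four possible functions $g$. Any two of them differ on a class of probability at least $\eta$, so the type is unique.

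**Part (b).** We have $\mu=F(\tanh h)$ and $\mu^\circ=F(y)$. Lemma 1, (4) and (6) give

$$|h_b^\circ-h_b|\le(2r/\rho)\operatorname{err}(\mu)\le A\ell(h)/m$$

for a constant $A$. Apply Lemma 3 with $h'=h^\circ$, and use (6) again.

**Part (c).** Put $\ell^\circ=\ell(h^\circ)$ and

$$\mathcal B=\big\{\mu:\ \|\mu_b-\mu^\circ_b\|_2\le\ell^\circ/(m\sqrt r)\text{ for all }b\big\}.$$

Scores in $\mathcal B$ are bounded, since $\ell^\circ/m\le1$. Lemma 3 with $A=1$ shows that on $\mathcal B$,

$$\operatorname{err}(\mu)\le C\operatorname{err}(\mu^\circ)\le C\ell^\circ U(\mu^\circ),\qquad U(\mu)\le CU(\mu^\circ).$$

Let $mU(\mu^\circ)$ be sufficiently small. By Lemma 1, EM then maps $\mathcal B$ into itself, and its first step from the given initial labels lands in $\mathcal B$.

The Jacobian of $\mu\mapsto\mathbb E[\tanh(h_\mu)\psi]$ is $\mathbb E[\operatorname{sech}^2(h_\mu)\psi\psi^T]$. On $\mathcal B$ its norm is at most $rmU(\mu)\le\rho/2$. By Lemma 1, EM is a Euclidean contraction of the convex set $\mathcal B$ with factor $1/2$. At its fixed point, (1) gives $\nabla^2\mathcal L\preceq-\frac\rho2\mathrm{Id}$, so this point is a strict local maximum. Its error is $O(1/\sqrt m)$, so its type is $y$. ∎

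### A.5 Proof of the threshold for superfluous dependencies

Assumptions 1–3 hold with $r=5$ and a fixed $\eta$. Put $S=m\tau^2$. In every case considered, $\tau\to0$ and $d=o(m)$.

**The supervised fit.** The accuracy and propensity weights of an unpaired LF maximize

$$\pi\tau\theta+\pi\gamma-\log(1+2e^\gamma\cosh\theta)-\tfrac\rho2(\theta^2+\gamma^2).$$

At $\tau=0$ the solution has $\theta=0$ and model coverage $q$. The Hessian there is diagonal, with $\theta$ entry $-(q+\rho)$. The implicit function theorem gives $\theta=\beta\tau+O(\tau^2)$.

The law of $(y\lambda_j,y\lambda_k)$ is the same for all pairs, so all pairs get the same weights. Since $\psi$ is odd in $\lambda$, a pair has score $s_jG_\tau(\xi_j,\xi_k)$ for a single function $G_\tau$. The linear term in (2) moves by $O(\tau)$ from its value at $\tau=0$, so $G_\tau=G+O(\tau)$.

**Which types have $v>0$.** We have $G(0,0)=0$, $G(1,0)=\theta_j$ and $G(0,1)=s_k\theta_k$. The difference $G(1,1)-G(1,0)-G(0,1)$ is a nonzero multiple of the dependency weight. So $v=0$ exactly when these three weights vanish.

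In that case the model makes $y\lambda_j$ and $y\lambda_k$ independent, each equal to $\pm1$ with probability $q/2$ apiece. This point solves the supervised problem exactly when the dependency factor has the same mean under the data and the model:

| type | data mean | model mean |
|---|---|---|
| bolstering, negated | $0$ | $-q^2/2$ |
| fixing, reinforcing | $\frac32\pi^2-\pi$ | $\frac54q^2-q$ |
| priority | $0$ | $0$ |

For $q\in(\pi,2/3)$ and $\pi\le1/8$, convexity gives

$$\tfrac54q^2-q\le\max\{\tfrac54\pi^2-\pi,\,-\tfrac19\}<\tfrac32\pi^2-\pi.$$

So $G\equiv0$ for priority, and $v>0$ for the other four types. We treat those four first. Below, $W=yh^\circ$ is conditioned on either class.

**Logarithmic signal.** Let $d/\log m\to\delta$. Half of the pairs contribute $G_\tau$ to $W$ and half contribute $-G_\tau$. Their firing probabilities are $\pi+O(\tau)$. Expanding the contributions of the unpaired LFs to second order gives, for fixed $t$,

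$$\frac{\log\Phi_t}{\log m}\to\Lambda(t):=-\alpha\beta\pi t+\tfrac12\alpha\beta^2\pi(1-\pi)t^2+\tfrac\delta2\log\big(\mathbb Ee^{tG}\,\mathbb Ee^{-tG}\big).$$

Since $\Lambda'(0)<0$, the minimizer $t^*$ of $\Lambda$ on $[0,2]$ is positive. The last logarithm is at least a positive multiple of $t^2$ on $[0,2]$. Thus $I$ is continuous and decreases strictly to $0$, and $\delta^*$ is well defined.

For $0\le t\le2$ we have $\sigma(-2w)\le e^{-tw}$. Hence $u/4\le\varepsilon\le m^{-I(\delta)+o(1)}$.

For the reverse bound, consider $W$ under $P_{t^*}$. Its variance is $O(\log m)$ by (3). Its mean is $(-\Lambda'(t^*)+o(1))\log m$, because derivatives of convex functions converge along with the functions when the limit is smooth. If $t^*<2$, this mean is $o(\log m)$. If $t^*=2$, it is at least $-o(\log m)$, and $e^{2w}\operatorname{sech}^2w$ is increasing. In both cases $e^{t^*W}\operatorname{sech}^2W\ge m^{-o(1)}$ with $P_{t^*}$-probability at least $1/2$. By (3),

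$$mU(\mu^\circ)=m^{1-I(\delta)+o(1)},\qquad\operatorname{err}(\mu^\circ)\to0. \tag{7}$$

**Polynomial signal.** Here $S=m^{1-2\nu}$, and $d\tau=O(S^2\tau)=o(S)$ because $\nu>1/3$. The means of the pairs cancel up to $O(d\tau)$, so

$$M=(1+o(1))\beta\pi S,\qquad V=dv+O(S).$$

If $x=0$, then $z^2/\log m\to\infty$. By Lemma 2(i), $\varepsilon$ and $u$ are then smaller than every power of $1/m$.

If $x>0$, then $V\sim dv$ and $M/V\to0$. By (3), $M_\kappa=0$ at some $\kappa\sim M/V$, and

$$-\log\Phi_\kappa=\int_0^\kappa M_t\,dt\sim\frac{M^2}{2V}\sim\frac{2\nu}x\log m.$$

By (B1) and (B3), $u\asymp\Phi_\kappa/\sqrt V$, where $\sqrt V=m^{1-2\nu+o(1)}$. Also $\varepsilon\le\Phi_\kappa$. Therefore

$$mU(\mu^\circ)=m^{2\nu(1-1/x)+o(1)},\qquad\operatorname{err}(\mu^\circ)\to0. \tag{8}$$

**The two sides of the threshold.** These estimates prove (a). If $x<1$, they give $mU(\mu^\circ)\to0$. Majority vote is Bayes optimal, so its error is at most $\operatorname{err}(\mu^\circ)$. Theorem 1(c) now gives (b).

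If $x>1$, then $mU(\mu^\circ)\to\infty$, and Theorem 1(b) excludes type $y$. Replacing $y$ by $-y$ changes only the sign of $\tau$, which affects neither (7) nor (8). So type $-y$ is excluded too, and every stable point is collapsed.

**Priority.** Here $G_\tau=O(\tau)$. The pairs together contribute $O(d\tau^2)=o(S)$ to $M$, to $V$ and to $\log\Phi_t$ for bounded $t$. The estimates for $d=0$ therefore still hold, and Theorem 1(c) applies.

**ROC-AUC.** Consider a stable point of type $+1$; type $-1$ is symmetric. Let $h^+$ be the score of $F(1)$. In $F(1)$ an unpaired LF has accuracy weight $s_j\omega$, where $\omega>0$ depends only on $\pi$ and $\rho$. So $h^+$ equals $\omega N_0$ plus $d$ bounded pair terms, where $N_0$ counts the votes of the unpaired LFs. By Lemma 1,

$$|h-h^+|\le Cm\,\mathbb E\sigma(-2h)\le C\sqrt m.$$

Hence $h\ge cm$ outside an event of probability $e^{-cm}$. Substituting this into the first inequality gives $|h-h^+|=o(1)$.

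The law of $N_0$ is the same in both classes. The class means of $h^+$ therefore differ by $O(d\tau)=o(\sqrt m)$, while both variances are of order $m$. By Berry–Esseen, a random positive point outscores an independent negative point with probability $1/2+o(1)$, and ties have probability $o(1)$. None of these bounds depends on the stable point.

**Global maxima.** The inequalities $h\le\log(2\cosh h)\le h\tanh h+\log2$ give

$$\max\mathcal L\ge Q(1),\qquad \mathcal L(\mu)\le Q(\tanh h_\mu)+\log2.$$

By the weight bound in Lemma 1, $Q(T)-Q(0)$ is a sum of block terms, each of size at most $C\|\mathbb E[T\psi_b]\|_1$. At a stable point of type $\pm y$, an unpaired LF has $|\mathbb E[\tanh(h_\mu)\lambda_j]|\le\pi\tau+C/\sqrt m$. So $\mathcal L(\mu)\le Q(0)+o(m)$. For $T=1$, each unpaired LF contributes the same positive constant, so $Q(1)\ge Q(0)+cm$. A global maximum must therefore be collapsed. ∎

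## B Factor definitions

The table lists the values of $(y\lambda_j,y\lambda_k)$ at which each factor is nonzero. The first two types are due to Ratner et al. (2016) and the other three to Rühling Cachay et al. (2021), whose form of all five we use.

| type | value $+1$ | value $-1$ |
|---|---|---|
| fixing | $(-,+)$ | $(0,+),\ (0,-)$ |
| reinforcing | $(+,+)$ | $(0,+),\ (0,-)$ |
| priority | $(-,+)$ | $(+,-)$ |
| bolstering | $(+,+)$ | $(+,-),\ (-,+),\ (-,-)$ |
| negated | $(-,+)$ | $(+,-),\ (+,+),\ (-,-)$ |
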